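\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}
\def\Tna{T_{\mathrm{na}}}
\newcommand{\ind}{\hspace*{1.5em}}

\title{On the Sample Complexity of Distinguishing Any Two Bags of Coins
with applications to the Power of Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An experimenter draws coins from an infinite bag and may flip each one as often as she likes. How many flips does she need to tell one bag from another? Explicit answers are known for special pairs, such as the bags of heavy and light coins in the most biased coin problem. We answer the question for every pair of bags, discrete or continuous, and for general parametric families in place of coins. The complexity is the inverse square of a dual Sobolev norm of the difference of the bags, up to a squared logarithm that cannot be removed in general. A second norm plays the same role for non-adaptive sampling, so the two determine the benefit of adaptivity on every instance. For mixtures with a bounded number of components we obtain a closed formula for the adaptive complexity, a minimum over cuts, that is tight up to constants. Finally, we give one sampling procedure for coins that knows nothing about the bag and answers every question about it. If the bag has $k$ types of coins, its cost exceeds that of the hardest pairwise test by a factor of $k$, up to logarithms. For arbitrary bags the cost is at most the $3/2$ power of that of the hardest pairwise test, again up to logarithms. Both the factor $k$ and the exponent $3/2$ are optimal.
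\end{abstract}

\section{Introduction}
A budget for studying a population can be spent on breadth, by examining more individuals, or on depth, by examining each one for longer. \citet{jamieson2016} study this choice for a bag in which a fraction $\alpha$ of the coins are heavier than the rest by $\Delta$. They show that an adaptive procedure finds a heavy coin with about $1/(\alpha\Delta^2)$ flips without knowing any parameter. They also show that a procedure which flips each coin a fixed number of times can need the square of this just to detect that the bag is a mixture. They close by asking about mixtures beyond two components.

We settle the detection side of that question, up to logarithmic factors. Call a probability distribution over coins a \emph{bag}. The basic problem is the following.
\begin{problem}\label{prob}
Given two bags $\mu$ and $\nu$, use as few flips as possible to decide between
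\[
\mathbf H_0:\ \theta_1,\theta_2,\ldots\overset{\text{iid}}{\sim}\mu
\qquad\text{and}\qquad
\mathbf H_1:\ \theta_1,\theta_2,\ldots\overset{\text{iid}}{\sim}\nu .
\]
\end{problem}
If the biases $\theta_i$ were observed directly, the answer would be the inverse squared Hellinger distance between $\mu$ and $\nu$. Here each flip reveals only a little about one coin, and the experimenter decides where the next flip goes. We identify the quantity that replaces the Hellinger distance.

The answer is simplest for finite mixtures. Let $\rho_x$ be the average of the weights that $\mu$ and $\nu$ give to coins of type $x$, and let $h(x,y)$ be the Hellinger distance between single flips of types $x$ and $y$. Up to constants that depend only on the number of types, the optimal number of flips is
\begin{equation}\label{H1}
H_1=\min_{S}\ \max_{x\in S,\,y\notin S}\ \frac{\rho_x\,\rho_y}{h^2(x,y)\,(\mu(S)-\nu(S))^2},
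\end{equation}
where $S$ ranges over sets of types with $\mu(S)\ne\nu(S)$. If the number of flips of each coin must be chosen in advance, the answer, up to logarithms, is
\begin{equation}\label{H2}
H_2=\min_{S}\ \max_{x\in S,\,y\notin S}\ \frac{\min\{\rho_x,\rho_y\}}{h^2(x,y)\,(\mu(S)-\nu(S))^2}.
\end{equation}
Adaptivity thus replaces a minimum by a product. With boundedly many types, it saves more than logarithms only when two \emph{rare} types must be told apart.

These formulas are special cases of our main results.
\begin{itemize}
\item We define two divergences $D_1$ and $D_2$ between bags, using only the metric $h$. For every pair of bags, the adaptive complexity of Problem~\ref{prob} lies between constant multiples of $D_1^{-2}$ and $D_1^{-2}\log^2(2/D_1)$, and both ends are attained. The non-adaptive complexity is $D_2^{-2}$ up to logarithms, and a fixed sample size strategy achieves it. These results hold for any compact family whose parameter can be estimated at the parametric rate.
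\item For coins, we determine the cost of not knowing the parameters, for arbitrary composite hypotheses. One sampling procedure, which holds one coin at a time, serves for all of them. If the bag has a bounded number of types, it is instance optimal up to logarithms for every question about the bag. In general, if each pair of bags from two hypotheses can be distinguished with $T$ flips, then the hypotheses can be distinguished with about $T^{3/2}$ flips, and no smaller exponent is possible.
\end{itemize}

\subsection{Motivation and Related Work}
A crowdsourcing platform that wants to know whether a new screening rule has changed its pool of workers faces Problem~\ref{prob}. Each worker is a coin and each test task is a flip. The problem also matters as a tool, since every two-point lower bound for estimating a feature of an infinite-armed bandit rests on an instance of it.

The most biased coin problem is studied by \citet{chandrasekaran2014}, \citet{malloy2013} and \citet{jamieson2016}. Two later papers are closest to ours. \citet{lee2021} find the optimal cost of estimating the fraction of positive coins when a gap separates positive from negative coins. They reduce fully adaptive procedures to stopping rules for a single coin. For known populations and a bounded depth, they also compute a near-optimal rule by a linear program over stopping rules. Our Lemma~\ref{lem:many} is a version of their reduction. Our contribution begins after it: we evaluate the optimum over stopping rules, for every pair of bags.

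\citet{wang2022} estimate the mean, median, trimmed mean and maximum of a bag of Gaussians. They prove general lower bounds through the Wasserstein distances $W_\infty$ for adaptive sampling and $W_2$ for non-adaptive sampling, and show that these bounds can be loose. Our lower bounds dominate the corresponding Wasserstein bounds up to constants, by \eqref{basic} below, and are always tight up to logarithms.

Other work treats particular targets. \citet{nguyen2027} determines the adaptive and preassigned costs of certain convex dispersion functionals. \citet{vinayak2019} estimate the bag itself in $W_1$ from records of a common length. The preprint \citet{replication2027} treats the lengths as design variables, and a rate $B^{-1/3}$ in the budget $B$ appears there. The worst case of our Theorem~\ref{thm:unknown} has the same exponent, but for $D_1$, which dominates $W_1$ and can be polynomially larger.

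The pointwise gradient in the definition of $D_2$ is that of \citet{hajlasz1996}, and $D_1$ uses a geometric mean in place of his sum. Our estimators use the telescoping sums of multilevel Monte Carlo \citep{giles2008} with the random truncation of \citet{rhee2015}. \citet{giles2019} let the depth depend on the distance to a threshold. We derive the appropriate depth rule for an arbitrary test function and prove that no procedure does much better.

\subsection{Preliminaries}
For probability distributions $P$ and $Q$, let $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $\{g_\theta:\theta\in\Theta\}$ be a known family of densities and write $h(x,y)=h(g_x,g_y)$. We assume that $(\Theta,h)$ is a compact metric space. A bag is a Borel probability measure on $\Theta$, and it has $k$ \emph{types} if its support has $k$ points. We write $\mu(f)=\int f\,d\mu$ and $\rho=(\mu+\nu)/2$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $r_\ell=2^{-\ell}$.

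\begin{definition}\label{def:D}
Let $\phi:\Theta\to\R$ and $G:\Theta\to[0,\infty)$ range over continuous functions. The \emph{adaptive divergence} $D_1(\mu,\nu)$ is the least $D$ such that $\mu(\phi)-\nu(\phi)\le D\,\rho(G)$ whenever
\begin{equation}\label{adm1}
|\phi(x)-\phi(y)|\le h(x,y)\sqrt{G(x)G(y)}\qquad\text{for all }x,y.
\end{equation}
The \emph{non-adaptive divergence} $D_2(\mu,\nu)$ is the least $D$ such that $\mu(\phi)-\nu(\phi)\le D\sqrt{\rho(G^2)}$ whenever
\begin{equation}\label{adm2}
|\phi(x)-\phi(y)|\le h(x,y)\,\big(G(x)+G(y)\big)\qquad\text{for all }x,y.
\end{equation}
\end{definition}
One should read $G$ as a bound on the gradient of $\phi$. Then $D_1$ and $D_2$ are dual Sobolev norms of $\mu-\nu$, with the gradient measured in $L^1(\rho)$ and $L^2(\rho)$ respectively. With Wasserstein distances taken in the metric $h$,
\begin{equation}\label{basic}
W_1\le D_1\le W_\infty\le1,\qquad D_2\le 2\min\{D_1,W_2\}.
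\end{equation}

\begin{proposition}\label{prop:eval}
Let $\mu\ne\nu$.
\begin{enumerate}
\item[(a)] If $\Theta$ is the support of $\rho$ and has $k$ points, then
\[
H_1/k^2\le D_1^{-2}\le k^2H_1,\qquad H_2/(2k^2)\le D_2^{-2}\le kH_2 .
\]
\item[(b)] If $\mu=\delta_x$ and $v=\int h^2(x,y)\,d\nu(y)$, then $v/2\le D_1^2\le v$ and $2v\le D_2^2\le4v$.
\item[(c)] Let $g_\theta$ be Bernoulli with $\Theta=[\frac14,\frac34]$, and let $\mu,\nu$ have densities between $1/K$ and $K$. Let $F$ be the difference of their distribution functions. Then, with constants depending only on $K$,
\[
\frac{\|F\|_\infty}{\log(2/\|F\|_\infty)}\lesssim D_1\lesssim\|F\|_\infty,\qquad D_2\asymp\|F\|_2 .
\]
\end{enumerate}
\end{proposition}

\subsection{The Problem Statement}
We call a draw from the bag a \emph{coin} even when $g_\theta$ is not Bernoulli. Coin $i$ has a hidden parameter $\theta_i$, drawn independently from the bag, and yields iid samples $X_{i,1},X_{i,2},\ldots$ from $g_{\theta_i}$. At each step a procedure samples a new or an old coin, chosen using all past observations and private randomness. It has \emph{budget} $T$ if it never takes more than $T$ samples. It is \emph{non-adaptive} if it chooses all sample sizes before seeing any data, and has \emph{fixed sample size} if these sizes are equal.

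Let $T(\mu,\nu)$ be the least budget that solves Problem~\ref{prob} with error at most $1/4$ under each hypothesis, and let $\Tna(\mu,\nu)$ be the same for non-adaptive procedures. Majority vote reduces the error to $\delta$ at a factor $O(\log(1/\delta))$. For classes of bags, define $T(\mathcal A,\mathcal B)$ in the same way with the worst-case error.

\begin{definition}
A \emph{question} assigns an answer to each bag in some class $\mathcal C$. A procedure is \emph{$\delta$-probably correct} if, for each bag in $\mathcal C$, it stops with a wrong answer with probability at most $\delta$. The \emph{margin} $w(\mu)$ is the infimum of $D_1(\mu,\nu)$ over the bags $\nu\in\mathcal C$ whose answer differs from that of $\mu$.
\end{definition}

Our upper bounds require that one coin can be learned at the parametric rate. The lower bounds do not.
\begin{assumption}\label{ass}
There are $A\ge1$ and $\Theta$-valued estimators $\hat\theta^{(n)}$, based on $n$ samples, such that $\P_\theta\big(h^2(\hat\theta^{(n)},\theta)>Au/n\big)\le e^{-u}$ for all $\theta$, $n$ and $u\ge1$.
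\end{assumption}
For Bernoulli coins and the empirical mean, Chernoff's bound and $\KL\ge2h^2$ give
\begin{equation}\label{chernoff}
\P_\theta\big(h^2(\hat\theta^{(n)},\theta)>s\big)\le2e^{-2ns},
\end{equation}
so $A=1$. For any family of $k$ distributions, maximum likelihood gives $A=1+\log k$, because a type $x$ has likelihood at least that of $\theta$ with probability at most $(1-h^2(x,\theta))^n$. For $\mathcal N(\theta,I_d)$ one can take $A=O(d)$. Proofs are deferred to the appendix.

\section{Lower bounds}
We treat adaptive procedures first, then non-adaptive ones, and then questions about an unknown bag. All the bounds allow a procedure to return to earlier coins. We write $\P_\mu$ for the law of the whole transcript when the bag is $\mu$.

\subsection{Fully adaptive strategies}
\begin{theorem}\label{thm:lower}
Every procedure with budget $T$ satisfies $\TV(\P_\mu,\P_\nu)\le60\,D_1(\mu,\nu)\sqrt T$. In particular,
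\[
T(\mu,\nu)\ge\frac{c}{D_1(\mu,\nu)^2}.
\]
\end{theorem}
The proof explains the geometric mean in \eqref{adm1}. Take any statistic of one sequentially sampled coin and let $\phi(\theta)$ be its mean. A two-point Cram\'er--Rao inequality bounds $(\phi(x)-\phi(y))^2/h^2(x,y)$ by products of the second moment at one of the two points and the expected sample size at the \emph{other}. So \eqref{adm1} holds with $G$ equal to a weighted sum of second moment and sample size.

The bound is tight for two point masses. For other pairs it can be short by two logarithms, which is the largest gap that Theorem~\ref{thm:upper} allows.
\begin{theorem}\label{thm:logs}
There is a family satisfying Assumption~\ref{ass} with $A=2$, and a sequence of pairs of bags with $T(\mu,\nu)\to\infty$, such that $T(\mu,\nu)\ge c\,D_1^{-2}\log^2(2/D_1)$.
\end{theorem}

\subsection{Non-adaptive strategies}
\begin{theorem}\label{thm:lowerna}
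For all bags, $\Tna(\mu,\nu)\ge 1/\big(8D_2(\mu,\nu)^2\big)$.
\end{theorem}

\subsection{Sample complexity when the bag is unknown}
A question is at least as hard as its hardest pair of bags. It can be harder, because different alternatives may call for depth on different types of coins.
\begin{theorem}\label{thm:lowerunknown}
Suppose a $\frac14$-probably correct procedure stops within $T$ samples with probability at least $3/4$ when the bag is $\mu$.
\begin{enumerate}
\item[(a)] For every question and every $\mu\in\mathcal C$, $T\ge c/w(\mu)^2$.
\item[(b)] For every $k\ge1$ and $0<w\le1/(8k)$, there are a question about Bernoulli coins with two possible answers and a bag $\mu$ with $k$ types such that $w(\mu)\ge cw$ and yet $T\ge ck/w^2$.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
\textbf{Setting}&\textbf{Lower bound}&\textbf{Upper bound}\\\hline
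Non-adaptive, known bags&$D_2^{-2}$&$D_2^{-2}\log^3(4/D_2)$\\\hline
Adaptive, known bags&$D_1^{-2}$&$D_1^{-2}\log^2(2/D_1)$\\\hline
Adaptive, known bags with $O(1)$ types&$H_1$&$H_1$\\\hline
Adaptive, unknown bag with $k\le1/w$ types&$k/w^2$&$(k/w^2)\log^8(2/w)$\\\hline
Adaptive, arbitrary unknown bag&$1/w^3$&$(1/w^3)\log^8(2/w)$\\\hline
\end{tabular}
\caption{Number of flips for Bernoulli coins at constant error, up to constant factors. The first three lower bounds hold for every pair of bags. The last two hold for the hardest question with margin $w$.}
\label{tab}
\end{table}

\section{Upper bounds and algorithms}
We now match the lower bounds, as summarized in Table~\ref{tab}. Each procedure below holds one coin at a time and never returns to a discarded coin. Assumption~\ref{ass} is in force throughout.

\subsection{Fixed sample strategy for known bags}
\begin{theorem}[Fixed sample size, known bags]\label{thm:upperna}
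For all $\mu\neq\nu$, some fixed sample size strategy solves Problem~\ref{prob} with budget $CA\,D_2^{-2}\log^3(4/D_2)$.
\end{theorem}

\subsection{Fully adaptive strategies for known bags}
Take a pair $(\phi,G)$ with $G>0$ that nearly attains $D_1$. We estimate the average of $\phi$ over the bag. To do so we need a statistic of one coin whose mean is close to $\phi(\theta)$, and whose variance and cost are both of order $G(\theta)$.

Let $\hat\theta_0$ be any fixed point of $\Theta$. For $\ell\ge1$, let $\hat\theta_\ell$ be the estimate from the first $m_\ell=\lceil A\rceil4^\ell$ samples of the coin. Its accuracy is about $r_\ell$. Evaluating $\phi$ at $\hat\theta_\ell$ can fail, because $G$ may be huge there. We evaluate $\phi$ at a point that balances closeness to $\hat\theta_\ell$ against a small value of $G$. Let
\begin{equation}\label{score}
s_\ell=\min_{a\in\Theta}\ G(a)\,\omega\big(r_\ell+h(a,\hat\theta_\ell)\big),
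\end{equation}
and let $a_\ell$ be a minimizer. In general $\omega(t)=t^2$; a different choice removes the logarithms when $\Theta$ is finite. We scale $(\phi,G)$ so that $s_0=1$. The same number $s_\ell$ then gives the right probability of sampling the coin further.

\begin{framed}\noindent
\textbf{Algorithm 1: Statistic of a single coin}\\[2pt]
\textbf{Given} $\phi,G,\omega$ and a number of levels $L$.\\
\textbf{Draw} a coin and an independent $U$ uniform on $[0,1]$.\\
\textbf{Initialize} $b=a_0$, $\pi=1$, $Y=\phi(a_0)$.\\
\textbf{Repeat} for $\ell=1,\dots,L$, as long as $U\le\pi$:\\
\ind\textbf{Sample} the coin until it has $m_\ell$ samples, and compute $a_\ell,s_\ell$.\\
\ind\textbf{If} $s_\ell<\pi$: set $Y\leftarrow Y+(\phi(a_\ell)-\phi(b))/\pi$, then $b\leftarrow a_\ell$ and $\pi\leftarrow s_\ell$.\\
\textbf{Output} $Y$.
\end{framed}

\begin{theorem}[Adaptive, known bags]\label{thm:upper}
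For all $\mu\ne\nu$, a test that thresholds the average of independent runs of Algorithm~1 shows that
\[
T(\mu,\nu)\le\frac{CA\log^2(2/D_1)}{D_1^2}.
\]
If $\Theta$ has $k$ points, then also $T(\mu,\nu)\le CAk^3/D_1^2$.
\end{theorem}
For finite mixtures we may take $\Theta$ to be the union of the supports. Theorems~\ref{thm:lower} and~\ref{thm:upper} and Proposition~\ref{prop:eval}(a) then give the formula in the introduction, with no assumption on the components.
\begin{corollary}\label{cor:cut}
Let $\mu\ne\nu$ be mixtures of $k$ arbitrary distinct distributions in total. Then
\[
c\,k^{-2}H_1\le T(\mu,\nu)\le C\,k^5\log k\cdot H_1 .
\]
\end{corollary}

In the following examples all biases lie in $[\frac14,\frac34]$ and $\alpha\le1/2$.
\begin{example}[Two types]
Consider two types of coins with gap $\Delta$. Telling a fraction $0$ of heavy coins from a fraction $\alpha$ costs $H_1\asymp1/(\alpha\Delta^2)$, the complexity of the most biased coin problem. Telling $\alpha$ from $\alpha+\epsilon$, for $\epsilon\le\alpha$, costs $H_1\asymp\alpha/(\epsilon^2\Delta^2)$, the rate of \citet{lee2021}. In both cases $H_2\asymp H_1$. By Proposition~\ref{prop:eval}(b), adaptivity also saves at most logarithms whenever one of the two bags has a single type.
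\end{example}
\begin{example}[Three types]
Let $\mu=(1-\alpha)\delta_{1/4}+\alpha\delta_{1/2}$ and $\nu=(1-\alpha)\delta_{1/4}+\alpha\delta_{1/2+\Delta}$. Then $H_1\asymp1/\alpha+1/\Delta^2$, while $H_2\asymp1/(\alpha\Delta^2)$. For $\alpha=\Delta^2$ the gap is quadratic, although all parameters are known. No larger gap is possible, since $T$ flips of each of $T$ coins can simulate any procedure with budget $T$.
\end{example}
\begin{example}[Continuous mixtures]
Suppose both bags have densities bounded above and below. By Proposition~\ref{prop:eval}(c), up to logarithms, $T$ is $\|F\|_\infty^{-2}$ and $\Tna$ is $\|F\|_2^{-2}$. Adaptive sampling is governed by the Kolmogorov distance and non-adaptive sampling by the Cram\'er distance.
\end{example}

\subsection{Fully adaptive strategies when the bag is unknown}\label{sec:unknown}
We return to Bernoulli coins and assume no knowledge of the bag. Algorithm~1 is tuned to one pair $(\phi,G)$. The procedure below collects enough data for all such pairs at once.

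We parametrize a coin with heads probability $p$ by $\theta=\frac2\pi\arcsin\sqrt p\in[0,1]$. Then $h(x,y)=\sqrt2\sin(\frac\pi4|x-y|)$, so $|x-y|^2\le h^2(x,y)\le2|x-y|^2$. For $w,\delta\in(0,1)$, set
\[
L=\lceil\log_2(24/w)\rceil,\qquad\lambda=C_1\log\frac2{w\delta},\qquad B=\frac{C_2\lambda L^4}{w^2},
\]
where $C_1,C_2$ are absolute constants.

A \emph{cell} $e$ at level $\ell\in\{1,\ldots,L\}$ has a radius $r_e=r_\ell$ and a center $y_e\in r_\ell\mathbb Z\cap[0,1]$. Level $0$ has a single cell, the \emph{root}, with radius $1$ and center $1/2$. A cell $e'$ one level below $e$ is a \emph{child} of $e$ if $|y_e-y_{e'}|\le3r_{e'}$. Each cell has at most seven children. The \emph{shadow} of a cell consists of that cell and all its descendants.

The \emph{label} of a coin at level $\ell\ge1$ is the cell at that level nearest to the empirical estimate of $\theta$ from the first $\lceil4\lambda\rceil4^\ell$ flips. Its label at level $0$ is the root. The \emph{corrected label} is the same, except that a label farther than $r_\ell$ from $\theta$ is replaced by the cell nearest to $\theta$. For a bag $\nu$, let $p_\nu(e)$ be the probability that $e$ is a corrected label of a coin from $\nu$, and let $p_\nu(e,e')$ be the probability that both $e$ and its child $e'$ are. These are known linear functions of $\nu$.

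\begin{framed}\noindent
\textbf{Algorithm 2: Adaptive strategy for an unknown bag}\\[2pt]
\textbf{Given} $w,\delta$. \textbf{Initialize} all cells as open and all counts $n(e),n(e,e')$ as zero.\\
\textbf{Repeat} while the root is open:\\
\ind\textbf{Draw} a new coin and set $e$ to the root.\\
\ind\textbf{While} $e$ is open:\\
\ind\ind Increase $n(e)$ by one. If $e$ is at level $L$, \textbf{break}.\\
\ind\ind\textbf{Flip} the coin to obtain its next label $e'$. If $e'$ is not a child of $e$, \textbf{break}.\\
\ind\ind Increase $n(e,e')$ by one and set $e\leftarrow e'$.\\
\ind For each cell $a$, let $\kappa(a)$ be the number of cells $e$ in its shadow with $n(e)>0$.\\
\ind\textbf{Declare} each open cell $a$ with $n(a)\ge Br_a^2\max\{1,\kappa(a)\}$ to be \emph{full}.\\
\ind\textbf{Close} each open cell $e$ in the shadow of a full cell.\\
\ind\ind Let $t(e)$ be the number of coins drawn so far.\\
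\textbf{Output} the set $\mathcal K$ of bags $\nu$ such that, for all cells $e$ and children $e'$,
\[
\Big|\sqrt{n(e)}-\sqrt{t(e)p_\nu(e)}\Big|\le\sqrt\lambda,\qquad
\Big|\sqrt{n(e,e')}-\sqrt{t(e)p_\nu(e,e')}\Big|\le\sqrt\lambda .
\]
\end{framed}

Each cell may spend a number of flips proportional to the number of cells discovered in its shadow. Common types use up their allowance early. After that they are discarded as soon as they are recognized, which leaves the budget for rare types.

\begin{theorem}[Unknown bag]\label{thm:unknown}
Let $\mu$ be any bag of Bernoulli coins, with $k\le\infty$ types. With probability at least $1-\delta$, Algorithm~2 uses at most
\[
C\,\frac{\min\{k,1/w\}}{w^2}\,\log^8\frac2{w\delta}
\]
flips, its output contains $\mu$, and every $\nu$ in its output satisfies $D_1(\mu,\nu)\le w$.
\end{theorem}
By Theorem~\ref{thm:lower}, the output excludes every bag that any procedure could have told from $\mu$ with $c/w^2$ flips, even a procedure designed for that one pair.

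\begin{corollary}\label{cor:question}
For any question about Bernoulli coins, run Algorithm~2 with inputs $(2^{-j},\delta2^{-j})$ for $j=1,2,\ldots$, until $\mathcal K\cap\mathcal C$ is nonempty and all its bags have the same answer. This procedure is $\delta$-probably correct. If $\mu\in\mathcal C$ has $k$ types and margin $w\in(0,1]$, then with probability at least $1-\delta$ it stops within $C\min\{k,1/w\}\,w^{-2}\log^8(2/(w\delta))$ flips.
\end{corollary}
For bounded $k$ this matches Theorem~\ref{thm:lowerunknown}(a) up to logarithms, at every bag and for every question. For example, ask whether the bag has more than one type. By Proposition~\ref{prop:eval}(b), the bag of the most biased coin problem has margin at least $c\sqrt\alpha\,\Delta$, so it is detected with about $1/(\alpha\Delta^2)$ flips. Theorem~\ref{thm:lowerunknown}(b) shows that the linear dependence on $k$ is necessary.

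\begin{corollary}\label{cor:32}
Let $\mathcal A,\mathcal B$ be arbitrary nonempty classes of bags of Bernoulli coins, and suppose that $T_*=\sup_{\mu\in\mathcal A,\,\nu\in\mathcal B}T(\mu,\nu)$ is finite. Then
\[
T_*\le T(\mathcal A,\mathcal B)\le C\,T_*^{3/2}\log^8(2T_*).
\]
The exponent $3/2$ cannot be decreased.
\end{corollary}

\section{Conclusion}
The divergences $D_1$ and $D_2$ determine, up to logarithms, how many samples separate any two bags with and without adaptivity. For coins, ignorance of the bag costs a factor equal to the number of types, and never more than the power $3/2$, again up to logarithms. Some questions remain. We have shown that the squared logarithm is needed for one family, but we do not know the exact power for Bernoulli coins. We have not optimized the logarithms in Theorems~\ref{thm:upperna} and~\ref{thm:unknown} or the powers of $k$ in Corollary~\ref{cor:cut}. The proof of Theorem~\ref{thm:unknown} uses that the parameter is one-dimensional, and we do not treat unknown bags in higher dimension.

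\appendix
\section{Proofs of Lower Bounds}
\subsection{From one coin to many}
Let $\tau\ge0$ be a bounded stopping time for the samples of one coin. Write $Q_\mu^\tau$ for the law of the stopped record $(X_1,\ldots,X_\tau)$ when the coin comes from $\mu$, and put $\mathsf H(\tau)=h^2(Q^\tau_\mu,Q^\tau_\nu)$. For $\beta>0$, call two bags \emph{$\beta$-close} if
\[
\mathsf H(\tau)\le\beta\,(\E_\mu\tau+\E_\nu\tau)\qquad\text{for every bounded stopping time }\tau .
\]
The first lemma replaces the sum by a minimum. For point masses, a bound of this kind also follows from the Hellinger chain rule of \citet{jayram2009}.

\begin{lemma}\label{lem:min}
If $\mu,\nu$ are $\beta$-close, then $\mathsf H(\tau)\le30\beta\min\{\E_\mu\tau,\E_\nu\tau\}$ for every bounded $\tau$.
\end{lemma}
\begin{proof}
Let $n=\lfloor1/(8\beta)\rfloor$ and $\sigma=\min\{\tau,n\}$. Let $p,q$ be the densities of $Q^\sigma_\mu,Q^\sigma_\nu$. Since $q\le2p+2(\sqrt p-\sqrt q)^2$, every function $f$ of the record with values in $[0,1]$ satisfies
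\begin{equation}\label{transfer}
\E_\nu f\le2\E_\mu f+4\mathsf H(\sigma).
\end{equation}
Thus $\E_\nu\sigma\le2\E_\mu\tau+4n\mathsf H(\sigma)$. Closeness gives $\mathsf H(\sigma)\le3\beta\E_\mu\tau+\mathsf H(\sigma)/2$, so $\mathsf H(\sigma)\le6\beta\E_\mu\tau$.

The records stopped at $\tau$ and $\sigma$ agree on $\{\tau\le n\}$. Comparing their Hellinger affinities and applying \eqref{transfer} to $\1\{\tau>n\}$,
\[
\mathsf H(\tau)\le \mathsf H(\sigma)+\int_{\tau>n}\sqrt{pq}
\le \mathsf H(\sigma)+\int_{\tau>n}\frac{p+q}2
\le3\mathsf H(\sigma)+\tfrac32\P_\mu(\tau>n).
\]
Markov's inequality gives $\P_\mu(\tau>n)\le8\beta\E_\mu\tau$. Hence $\mathsf H(\tau)\le30\beta\E_\mu\tau$. The other bound is symmetric.
\end{proof}

\begin{lemma}\label{lem:many}
If $\mu,\nu$ are $\beta$-close, every procedure with budget $T$ satisfies $\TV(\P_\mu,\P_\nu)\le2\sqrt{30\beta T}$.
\end{lemma}
\begin{proof}
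Generate the samples of $T$ coins in advance, and let $M_i$ be the number that the procedure reads from coin $i$. Let $q_\mu$ denote the marginal density of a finite string of samples of one coin from $\mu$. The choices of the procedure cancel in the likelihood ratio, so
\[
\KL(\P_\mu,\P_\rho)=\sum_{i\le T}\E_\mu\log\frac{q_\mu}{q_\rho}(X_{i,1},\ldots,X_{i,M_i}).
\]
Fix $i$, and condition on the private randomness and on all samples of the other coins. This does not change the law of coin $i$, and it makes $M_i$ a bounded stopping time $\tau$ for that coin. If $p,q$ are the densities of $Q_\mu^\tau,Q_\nu^\tau$, the conditional expectation of term $i$ is
\begin{equation}\label{chi}
\KL(Q_\mu^\tau,Q_\rho^\tau)\le\chi^2(Q_\mu^\tau,Q_\rho^\tau)=\frac12\int\frac{(p-q)^2}{p+q}\le2\mathsf H(\tau).
\end{equation}
By Lemma~\ref{lem:min}, $\KL(\P_\mu,\P_\rho)\le60\beta\sum_i\E_\mu M_i\le60\beta T$. The same holds for $\nu$. Pinsker's inequality and the triangle inequality finish the proof.
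\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
First consider point masses at $x$ and $y$, with $n$-sample densities $g_x^{\otimes n},g_y^{\otimes n}$. Each further sample multiplies the Hellinger affinity by $1-h^2(x,y)$. Therefore
\[
h^2(Q_x^\tau,Q_y^\tau)=h^2(x,y)\sum_{n\ge0}\int_{\tau>n}\sqrt{g_x^{\otimes n}g_y^{\otimes n}}\le\tfrac12h^2(x,y)(\E_x\tau+\E_y\tau),
\]
and Lemma~\ref{lem:min} gives
\begin{equation}\label{points}
h^2(Q_x^\tau,Q_y^\tau)\le15\,h^2(x,y)\min\{\E_x\tau,\E_y\tau\}.
\end{equation}

Now fix $\tau$ and let $p,q$ be the densities of $Q_\mu^\tau,Q_\nu^\tau$. Put $Y=(p-q)/(p+q)$, with $0/0=0$, and $\Lambda=\int(p-q)^2/(p+q)$. Define
\[
\phi(\theta)=\E_\theta Y,\qquad V(\theta)=\E_\theta Y^2,\qquad N(\theta)=\E_\theta\tau .
\]
These functions are continuous because $Y$ and $\tau$ are bounded. Direct calculation gives $\mu(\phi)-\nu(\phi)=\Lambda$, $\rho(V)=\Lambda/2$ and $\mathsf H(\tau)\le\Lambda/2$. Factoring a difference of densities as $(\sqrt{u}-\sqrt{v})(\sqrt u+\sqrt v)$ and applying Cauchy--Schwarz,
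\begin{equation}\label{cr}
(\phi(x)-\phi(y))^2\le4\,h^2(Q_x^\tau,Q_y^\tau)\,\big(V(x)+V(y)\big).
\end{equation}
By \eqref{points}, the right side is at most $60\,h^2(x,y)\big(N(y)V(x)+N(x)V(y)\big)$. So \eqref{adm1} holds with $G=\sqrt{60}\,(tN+V/t)$ for every $t>0$. Applying the definition of $D_1$ and optimizing over $t$,
\[
\Lambda\le2\sqrt{60}\,D_1\sqrt{\rho(N)\Lambda/2},\qquad\text{that is,}\qquad\Lambda\le120\,D_1^2\rho(N).
\]
Since $\rho(N)=(\E_\mu\tau+\E_\nu\tau)/2$, the bags are $30D_1^2$-close. Lemma~\ref{lem:many} gives the first claim. A test with both errors at most $1/4$ has $\TV\ge1/2$, which gives the second. \qed

\subsection{Proof of Theorem~\ref{thm:logs}}
Let $\Theta=\R/\mathbb Z$ and let $g_\theta$ be uniform on the half circle $[\theta,\theta+\frac12]$. Then $h^2(x,y)=2|x-y|$, where $|\cdot|$ is distance on the circle. After $n\ge1$ samples, the parameters consistent with the data almost surely form an arc. Any point $\hat\theta$ of that arc satisfies $\P_\theta(h^2(\hat\theta,\theta)>s)\le2e^{-ns}$, so $A=2$.

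For $J\ge1$, let $\eta=2^{-J}/(4\pi)$ and
\[
F(x)=\eta\sum_{j=1}^J2^{-j}\sin(2\pi4^jx),\qquad\phi(x)=\sum_{j=1}^J2^{-j}\cos(2\pi4^jx).
\]
Since $|F'|\le1$, we may let $\mu$ be uniform and give $\nu$ the density $1+F'$. The bound $\sum_j2^{-j}\min\{2,2\pi4^jt\}\le C\sqrt t$ shows that
\[
|F(x)-F(y)|\le C\eta\sqrt{|x-y|},\qquad|\phi(x)-\phi(y)|\le C\,h(x,y).
\]
Also $\nu(\phi)-\mu(\phi)=\int\phi F'=\pi\eta J$. Taking $G$ constant gives $D_1\ge c\eta J$.

Under $\mu$, the posterior after $n\geq1$ samples is uniform on the consistent arc $[a,b]$. The likelihood ratio of $\nu$ to $\mu$ is therefore $1+M_n$, where $M_n=(F(b)-F(a))/(b-a)$ and $M_0=0$. This is a martingale under $\mu$, and $M_1^2\le C\eta^2$. The next sample shrinks the arc to $[a,z]$ with density $2(z-a)/(b-a)$ in $z$, shrinks it to $[z,b]$ with density $2(b-z)/(b-a)$, and otherwise leaves it unchanged. Hence
\[
\E_\mu[M_{n+1}^2-M_n^2\mid X_1,\ldots,X_n]\le\frac2{b-a}\int_a^b\left(\frac{(F(z)-F(a))^2}{z-a}+\frac{(F(b)-F(z))^2}{b-z}\right)dz\le C\eta^2 .
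\]
It follows that $\mathsf H(\tau)\le\chi^2(Q^\tau_\nu,Q^\tau_\mu)=\E_\mu M_\tau^2\le C\eta^2\E_\mu\tau$. Lemma~\ref{lem:many} gives $T(\mu,\nu)\ge c/\eta^2$. Finally, $D_1\ge c\eta J$ and $J\asymp\log(1/\eta)$ imply $D_1^{-2}\log^2(2/D_1)\le C/\eta^2$. \qed

\subsection{Proof of Theorem~\ref{thm:lowerna}}
Use the notation of the proof of Theorem~\ref{thm:lower} with a constant $\tau=m$. Then $h^2(Q_x^m,Q_y^m)\le mh^2(x,y)$, so \eqref{cr} gives \eqref{adm2} with $G=2\sqrt{mV}$. Thus $\Lambda\le D_2\sqrt{2m\Lambda}$, that is, $\Lambda\le2mD_2^2$. By \eqref{chi}, $\KL(Q_\mu^m,Q_\rho^m)\le mD_2^2$. Condition on the sample sizes and sum over coins to get $\KL(\P_\mu,\P_\rho)\le TD_2^2$, and likewise for $\nu$. Pinsker's inequality gives $1/2\le\TV(\P_\mu,\P_\nu)\le D_2\sqrt{2T}$. \qed

\subsection{Proof of Theorem~\ref{thm:lowerunknown}}
Stop the procedure after $T$ samples. It returns the answer of $\mu$ with probability at least $1/2$ under $\mu$, and with probability at most $1/4$ under any $\nu\in\mathcal C$ with a different answer. So $\TV(\P_\mu,\P_\nu)\ge1/4$, and Theorem~\ref{thm:lower} gives (a).

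For (b), use the parametrization of Section~\ref{sec:unknown}. Let $\mu$ be uniform on the points $x_j=\frac14+\frac j{2k}$ for $j=1,\ldots,k$. Obtain $\nu_j$ by moving the atom $x_j$ to $x_j+w$. The question is whether the bag is $\mu$ or one of the $\nu_j$. To bound the margin, take
\[
\phi(x)=\Big(\frac1{4k}-|x-x_j|\Big)_+,\qquad G(x)=\frac4{(1+k|x-x_j|)^2}.
\]
If $\phi(x)\ne\phi(y)$, one of the two points lies within $1/(4k)$ of $x_j$. Then
\[
|\phi(x)-\phi(y)|\le\min\{|x-y|,1/k\}\le\frac{2|x-y|}{1+k|x-y|}\le h(x,y)\sqrt{G(x)G(y)}.
\]
Since $\mu(\phi)-\nu_j(\phi)=w/k$ and $\rho(G)\le C/k$, we have $D_1(\mu,\nu_j)\ge cw$.

Now reveal the index of the atom from which each coin was drawn. These indices have the same law under all the bags. For some $j$, the expected number of flips under $\mu$ of coins with index $j$ is at most $T/k$. All the heads probabilities are bounded away from $0$ and $1$, so the chain rule gives $\KL(\P_\mu,\P_{\nu_j})\le Cw^2T/k$. Pinsker's inequality yields $T\ge ck/w^2$. \qed

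\section{Proofs of Upper Bounds}
All minima below are of continuous functions over compact sets, and we fix Borel choices of minimizers.

\subsection{Proof of Theorem~\ref{thm:upperna}}
Let $w=D_2/2\le1$. Choose $(\phi,G)$ satisfying \eqref{adm2} with $\rho(G^2)=1$ and $\mu(\phi)-\nu(\phi)\ge w$. Set $L=\lceil\log_2(16/w)\rceil$ and $u=C'L$, for a large constant $C'$.

For $1\le\ell\le L$, estimate $\theta$ from the first $\lceil Au\rceil4^\ell$ samples of the coin. Let $a_\ell$ minimize $G$ over the closed ball of radius $r_\ell$ around the estimate, and let $a_0$ minimize $G$ over $\Theta$. Each ball misses $\theta$ with probability at most $e^{-u}$. Put $\tilde a_\ell=\theta$ when it does, and $\tilde a_\ell=a_\ell$ otherwise. In both cases $G(\tilde a_\ell)\le G(\theta)$ and $h(\tilde a_\ell,\theta)\le2r_\ell$, so
\[
|\phi(\tilde a_\ell)-\phi(\theta)|\le4r_\ell G(\theta).
\]
The increments $Z_\ell=\phi(\tilde a_\ell)-\phi(\tilde a_{\ell-1})$ therefore satisfy $|Z_\ell|\le12r_\ell G(\theta)$. Since $a_0$ is deterministic,
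\[
\sum_{\ell=1}^L(\E_\mu Z_\ell-\E_\nu Z_\ell)\ge w-8r_L\rho(G)\ge w/2 .
\]
Fix a level whose term is at least $w/(2L)$. Under either bag, $Z_\ell$ has variance at most $288r_\ell^2$. By Chebyshev's inequality, its average over $n=\lceil CL^2r_\ell^2/w^2\rceil$ coins separates the bags with error at most $1/8$.

The actual test uses $a_\ell,a_{\ell-1}$ in place of $\tilde a_\ell,\tilde a_{\ell-1}$. This changes the outcome with probability at most $2ne^{-u}\le1/8$. The test samples each coin $\lceil Au\rceil4^\ell$ times. As $r_\ell\ge w/32$, the total is at most $CAL^3/w^2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $w=D_1/2$. Choose $(\phi,G)$ satisfying \eqref{adm1} with $\mu(\phi)-\nu(\phi)>w\rho(G)$. Adding a small constant to $G$, we may assume $G>0$. Scale the pair so that $s_0=1$, and let $\tau$ be the number of samples taken by Algorithm~1. We will choose $\omega$ and $L$ so that, for all $\theta$,
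\begin{equation}\label{goals}
|\E_\theta Y-\phi(\theta)|\le\tfrac w4G(\theta),\qquad
\E_\theta(Y-\phi(a_0))^2\le K_1G(\theta),\qquad
\E_\theta\tau\le K_2G(\theta).
\end{equation}

\paragraph{Step 1: From \eqref{goals} to a test.}
By \eqref{goals}, $\E_\mu Y-\E_\nu Y\ge w\rho(G)/2$, and $Y$ has variance at most $2K_1\rho(G)$ under either bag. Average $n=\lceil256K_1/(w^2\rho(G))\rceil$ runs and compare with the midpoint of the two means. By Chebyshev's inequality the error is at most $1/8$.

Both means lie within $\sqrt{2K_1\rho(G)}$ of $\phi(a_0)$, so $w^2\rho(G)\le32K_1$. Hence $n\le300K_1/(w^2\rho(G))$, and the expected number of samples is at most $2nK_2\rho(G)\le600K_1K_2/w^2$. Aborting at eight times this number adds at most $1/8$ to the error. Thus
\begin{equation}\label{K1K2}
T(\mu,\nu)\le CK_1K_2/w^2 .
\end{equation}

\paragraph{Step 2: Bounds for a general $\omega$.}
Let $\omega$ be continuous and increasing. Assume that $\omega(vt)\le v^3\omega(t)$ for $v\ge1$, and that $\omega(d)\ge d^2$ whenever $d$ is a distance between points of $\Theta$. Fix $\theta$ and put $\xi_\ell=(1+h(\hat\theta_\ell,\theta)/r_\ell)^3$. Assumption~\ref{ass} gives
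\begin{equation}\label{tail}
\P_\theta\big(h(\hat\theta_\ell,\theta)>vr_\ell\big)\le e^{-v^2}\qquad(v\ge1),
\end{equation}
which is trivial for $\ell=0$. So $\E_\theta\xi_\ell\le C$.

Taking $a=\theta$ in \eqref{score} gives the first inequality below. The triangle inequality gives $h(a_\ell,\theta)\le\xi_\ell^{1/3}(r_\ell+h(a_\ell,\hat\theta_\ell))$, and then \eqref{adm1} gives the second:
\begin{equation}\label{two}
s_\ell\le\xi_\ell\,\omega(r_\ell)G(\theta),\qquad
(\phi(a_\ell)-\phi(\theta))^2\le\omega(h(a_\ell,\theta))\,G(a_\ell)G(\theta)\le\xi_\ell\,s_\ell\,G(\theta).
\end{equation}

Generate all samples of the coin in advance. Let $\pi_\ell=\min_{j\le\ell}s_j$, let $j(\ell)$ be the first level attaining this minimum, and put $b_\ell=a_{j(\ell)}$. The algorithm executes level $\ell+1$ exactly when $U\le\pi_\ell$. Therefore
\begin{equation}\label{cost}
\E_\theta\tau\le\sum_{\ell<L}m_{\ell+1}\E_\theta s_\ell\le CA\,G(\theta)\sum_{\ell<L}\frac{\omega(r_\ell)}{r_\ell^2}.
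\end{equation}

Let $e_\ell=\phi(b_\ell)-\phi(\theta)$ and $R_\ell=\1\{U\le\pi_\ell\}/\pi_\ell$. Given the samples, $(R_\ell)$ is a martingale with $R_0=1$ and $\E R_\ell^2=1/\pi_\ell$. Summation by parts gives
\[
Y-\phi(\theta)=e_0+\sum_{\ell=1}^LR_{\ell-1}(e_\ell-e_{\ell-1})=R_{L-1}e_L-\sum_{\ell=1}^{L-1}(R_\ell-R_{\ell-1})e_\ell .
\]
So, given the samples, $Y-\phi(\theta)$ has mean $e_L$ and second moment at most
\begin{equation}\label{var}
\frac{2e_L^2}{\pi_L}+2\sum_{\ell=1}^{L-1}e_\ell^2\Big(\frac1{\pi_\ell}-\frac1{\pi_{\ell-1}}\Big).
\end{equation}
Also $(\phi(a_0)-\phi(\theta))^2\le8G(\theta)$ by \eqref{two}. For the second part of \eqref{goals} it is thus enough to bound the expectation of \eqref{var}.

\paragraph{Step 3: General $\Theta$.}
Take $\omega(t)=t^2$. Then \eqref{cost} gives $K_2=CAL$. By \eqref{two}, $e_\ell^2\le\xi_{j(\ell)}\pi_\ell G(\theta)$. A term of the sum in \eqref{var} vanishes unless $j(\ell)=\ell$. Hence \eqref{var} is at most $4G(\theta)\sum_{j\le L}\xi_j$, and $K_1=CL$. For the bias, $\pi_L\le s_L$ and \eqref{two} give
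\[
\E_\theta|e_L|\le r_LG(\theta)\,\E_\theta\Big(\xi_L\sum_{j\le L}\xi_j\Big)^{1/2}\le C\sqrt L\,2^{-L}G(\theta).
\]
This is at most $wG(\theta)/4$ for some $L\le C\log(2/D_1)$. Now \eqref{K1K2} proves the first claim.

\paragraph{Step 4: Finite $\Theta$.}
Take $\omega(t)=\sum_d\min\{t^3/d,\,td\}$, where $d$ ranges over the at most $k^2$ nonzero distances in $\Theta$. This function meets the conditions of Step~2. Since $\sum_\ell\min\{r_\ell/d,d/r_\ell\}\le4$, \eqref{cost} gives $K_2=CAk^2$ for every $L$.

For $a\ne\theta$, put $d=h(a,\theta)$ and
\[
Z_a=\sup_{\ell\ge0}\frac{\omega(d)}{\omega(r_\ell+h(a,\hat\theta_\ell))}.
\]
The ratio is at most $8$ if $r_\ell\ge d/2$ or $h(\hat\theta_\ell,\theta)\le d/2$. Otherwise it is at most $(d/r_\ell)^3$. By \eqref{tail},
\[
\E_\theta Z_a\le8+\sum_{\ell:\,r_\ell<d/2}(d/r_\ell)^3e^{-d^2/(4r_\ell^2)}\le C .
\]
If $b_\ell=\theta$ then $e_\ell=0$. If $b_\ell=a\neq\theta$, then $e_\ell^2\le\omega(d)G(a)G(\theta)\le Z_a\pi_\ell G(\theta)$. Group the terms of the sum in \eqref{var} by the value of $b_\ell$. Within a group $e_\ell$ is constant, and the increments of $1/\pi_\ell$ add up to at most its value at the last index of the group. So \eqref{var} is at most $4G(\theta)\sum_aZ_a$, and $K_1=Ck$ for every $L$. As in Step~3, $\E_\theta|e_L|\le C\sqrt{k\,\omega(r_L)}\,G(\theta)$, which is at most $wG(\theta)/4$ for large $L$. Now \eqref{K1K2} proves the second claim. \qed

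\subsection{Proof of Theorem~\ref{thm:unknown}}
Call a cell $e$ \emph{visited} if $n(e)>0$ at the end of the run. All counts below take their final values. Note that $\kappa(a)$ does not change after $a$ is closed.

\paragraph{Step 1: The good event.}
There are at most $2^{L+2}$ cells, so the root closes after at most $n_{\max}=\lceil2^{L+2}B\rceil$ coins. Every cell is then closed. Generate all labels of $n_{\max}$ coins in advance. Consider the event that
\begin{enumerate}
\item[(i)] every label equals its corrected label; and
\item[(ii)] for every $t\le n_{\max}$ and every cell or parent--child pair, the number $n$ of occurrences among the corrected labels of the first $t$ coins satisfies $|\sqrt n-\sqrt{tp_\mu}|\le\sqrt\lambda$.
\end{enumerate}
By \eqref{chernoff}, each single requirement fails with probability at most $2e^{-\lambda}$. There are at most $C2^Ln_{\max}$ of them. For any fixed $C_2$, a large enough $C_1$ therefore makes the event hold with probability at least $1-\delta$. We work on this event, and take $C_2$ large enough that $Br_L^2\ge4\lambda$.

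Each label is within its radius of $\theta$, so each label after the root is a child of the previous one. Also, while a cell is open, so are all its ancestors. Hence $n(e)$ and $n(e,e')$ are exactly the numbers of occurrences among the first $t(e)$ coins, and (ii) gives $\mu\in\mathcal K$. A full cell $a$ has $n(a)\ge4\lambda$, so (ii) also gives
\begin{equation}\label{full}
t(a)\,p_\mu(a)\ge n(a)/4\ge Br_a^2\kappa(a)/4 .
\end{equation}

\paragraph{Step 2: The number of flips.}
Each type has at most three possible labels per level. So the number of visited cells is at most $\min\{3k(L+1),2^{L+2}\}$. A visited cell $a$ has $n(a)\le Br_a^2\kappa(a)+1\le2Br_a^2\kappa(a)$, and each visit costs at most $C\lambda/r_a^2$ flips. The center of a cell in the shadow of $a$ is within $3r_a$ of $y_a$, so each cell lies in at most $7(L+1)$ shadows. The total number of flips is at most
\[
C\lambda B\sum_a\kappa(a)\le C\lambda BL^2\min\{k,1/w\}\le C\lambda^2L^6\,\frac{\min\{k,1/w\}}{w^2}.
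\]

\paragraph{Step 3: Every test function has been sampled enough.}
Fix any $\nu\in\mathcal K$ and any $(\phi,G)$ satisfying \eqref{adm1}. We must show that $\mu(\phi)-\nu(\phi)\le w\rho(G)$. By adding a constant to $G$ and letting it tend to zero, we may assume $G>0$. The rest of the argument is deterministic. For each cell define
\[
s(e)=\min_xG(x)\,(3r_e+|x-y_e|)^2,
\]
and let $\psi(e)$ be the value of $\phi$ at a minimizer. If $e'$ is a child of $e$, then $3r_{e'}+|x-y_{e'}|\le3r_e+|x-y_e|$, so $s(e')\le s(e)$. If $e$ is a corrected label of a coin with parameter $\theta$, then, as in \eqref{two},
\begin{equation}\label{cell}
s(e)\le16r_e^2G(\theta),\qquad(\psi(e)-\phi(\theta))^2\le2s(e)G(\theta).
\end{equation}

Let $\mathcal E$ consist of the visited cells and their children. We claim that
\begin{equation}\label{key}
\Sigma:=\sum_{e\in\mathcal E}\frac{s(e)}{t(e)}\le\frac{CL^2\rho(G)}{B}.
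\end{equation}
Assign each $e\in\mathcal E$ to a full cell $a$ that closed it. Then $t(e)=t(a)$ and $s(e)\le s(a)$. A cell assigned to $a$ is in the shadow of $a$ and is of one of three kinds:
\begin{itemize}
\item It is visited. There are $\kappa(a)$ such cells.
\item It is a child of a visited cell of the shadow. There are at most $7\kappa(a)$ such cells.
\item It has a parent outside the shadow. At each level, the centers of the shadow are the consecutive grid points of an interval $[u,v]$. A cell $e'$ of the shadow at the next level that has a parent outside this interval lies within $3r_{e'}$ of $u$ or $v$. So there are at most $14$ such cells per level.
\end{itemize}
Thus at most $CL\kappa(a)$ cells are assigned to $a$. By \eqref{full},
\[
\Sigma\le\frac{CL}{B}\sum_a\frac{p_\mu(a)s(a)}{r_a^2}.
\]
By \eqref{cell}, each level contributes at most $16\mu(G)\le32\rho(G)$ to the last sum. This proves \eqref{key}.

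\paragraph{Step 4: Bounding the divergence.}
Hold the set of visited cells fixed. Consider a fresh coin with parameter $\theta$ and corrected labels $e_0,\ldots,e_L$, and put $\Psi(e,e')=\psi(e')-\psi(e)$. Then
\[
\phi(\theta)=\psi(e_0)+\underbrace{\sum_{\ell<L:\ e_\ell\text{ visited}}\Psi(e_\ell,e_{\ell+1})}_{I_1}
+\underbrace{\sum_{\ell<L:\ e_\ell\text{ unvisited}}\Psi(e_\ell,e_{\ell+1})}_{I_2}
+\underbrace{\phi(\theta)-\psi(e_L)}_{I_3}.
\]
The first term is constant. By \eqref{cell}, $\Psi(e_\ell,e_{\ell+1})^2\le8s(e_\ell)G(\theta)$ and $\E_\mu|I_3|+\E_\nu|I_3|\le12r_L\rho(G)$.

Both bags lie in $\mathcal K$, so $(\sqrt{p_\mu(e,e')}-\sqrt{p_\nu(e,e')})^2\le4\lambda/t(e)$. Also $(\sqrt{p_\mu}+\sqrt{p_\nu})^2\le4p_\rho$. Summing over visited $e$ and their children $e'$, Cauchy--Schwarz gives
\[
\E_\mu I_1-\E_\nu I_1=\sum_{e,e'}(p_\mu-p_\nu)\Psi
\le\Big(\sum_{e,e'}\frac{4\lambda s(e)}{t(e)}\Big)^{1/2}\Big(\sum_{e,e'}\frac{4p_\rho\Psi^2}{s(e)}\Big)^{1/2}
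\le\sqrt{28\lambda\Sigma}\,\sqrt{32L\rho(G)} .
\]

For $I_2$, let $f$ be the first unvisited label of the coin, and put $s(f)=0$ if there is none. The root is visited, so $f\in\mathcal E$ when it exists. Since $s$ decreases along the labels, $|I_2|\le L\sqrt{8s(f)G(\theta)}$. An unvisited cell $e$ has $n(e)=0$, so its probability is at most $\lambda/t(e)$ under every bag in $\mathcal K$. Hence $\E s(f)\le\lambda\Sigma$ under both bags, and Cauchy--Schwarz gives
\[
\E_\mu|I_2|+\E_\nu|I_2|\le8L\sqrt{\lambda\Sigma\rho(G)} .
\]
Combining the three bounds with \eqref{key},
\[
\mu(\phi)-\nu(\phi)\le\Big(12r_L+CL^2\sqrt{\lambda/B}\Big)\rho(G)\le\Big(\frac12+\frac{C}{\sqrt{C_2}}\Big)w\rho(G).
\]
Here $C$ does not depend on $C_1$ or $C_2$. Choosing $C_2$ large, and then $C_1$, completes the proof. \qed

\subsection{Proofs of Corollaries~\ref{cor:question} and~\ref{cor:32}}
With probability at least $1-\delta$, Theorem~\ref{thm:unknown} holds in every round. Then $\mu$ is always in $\mathcal K$, so any answer given is correct. The procedure stops no later than the first round with $2^{-j}<w(\mu)$. The bounds on the costs of the rounds grow geometrically, so their sum is dominated by the last. This proves Corollary~\ref{cor:question}.

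The lower bound in Corollary~\ref{cor:32} is immediate. By Theorem~\ref{thm:lower}, $D_1(\mu,\nu)\ge1/(120\sqrt{T_*})$ for all $\mu\in\mathcal A$ and $\nu\in\mathcal B$. Run Algorithm~2 with $w$ equal to half this value and $\delta=1/4$, and abort if it exceeds the bound of Theorem~\ref{thm:unknown} for $k=\infty$. With probability at least $3/4$, its output meets the true class and not the other. This gives the upper bound.

For optimality, take $\mathcal A=\{\mu\}$ and $\mathcal B=\{\nu_1,\ldots,\nu_k\}$ from the proof of Theorem~\ref{thm:lowerunknown}(b), with $w=1/(8k)$. Then $T(\mathcal A,\mathcal B)\ge ck^3$, while Theorem~\ref{thm:upper} gives $T_*\le Ck^2\log^2(2k)$. \qed

\section{Evaluating the divergences}
\subsection{Proof of \eqref{basic}}
Taking $G=1$ gives $W_1\le D_1$, by Kantorovich duality. Integrating \eqref{adm1} and \eqref{adm2} against a coupling of $\mu$ and $\nu$ gives $D_1\le W_\infty$ and $D_2\le2W_2$. Finally, if $(\phi,G)$ satisfies \eqref{adm2}, then by Cauchy--Schwarz $(\phi,\,t+G^2/t)$ satisfies \eqref{adm1} for every $t>0$. Optimizing over $t$ gives $D_2\le2D_1$. \qed

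\subsection{Proof of Proposition~\ref{prop:eval}}
\paragraph{(a)} For a nonempty proper subset $S$ of $\Theta$, put
\[
\gamma_1(S)=\max_{x\in S,\,y\notin S}\frac{\sqrt{\rho_x\rho_y}}{h(x,y)},\qquad
\gamma_2(S)=\max_{x\in S,\,y\notin S}\frac{\sqrt{\min\{\rho_x,\rho_y\}}}{h(x,y)} .
\]
Then $H_i^{-1/2}=\max_S|\mu(S)-\nu(S)|/\gamma_i(S)$. The functions $\phi=\pm\1_S$ satisfy \eqref{adm1} with $G(x)=\gamma_1(S)/\rho_x$, and \eqref{adm2} with $G(x)=\gamma_2(S)/\sqrt{\rho_x}$. Hence $D_1\ge H_1^{-1/2}/k$ and $D_2\ge H_2^{-1/2}/\sqrt k$.

Conversely, write any $\phi$ as a constant plus $\sum_j u_j\1_{S_j}$, where $u_j>0$ and the $S_j$ are its at most $k-1$ proper upper level sets. Then
\[
\mu(\phi)-\nu(\phi)\le H_i^{-1/2}\sum_ju_j\gamma_i(S_j).
\]
If $(x,y)$ attains $\gamma_i(S_j)$, then $u_j\le\phi(x)-\phi(y)$. Under \eqref{adm1} this gives $u_j\gamma_1(S_j)\le\sqrt{\rho_xG(x)\rho_yG(y)}\le\rho(G)$. Under \eqref{adm2} it gives $u_j\gamma_2(S_j)\le\sqrt{\rho_x}\,G(x)+\sqrt{\rho_y}\,G(y)\le\sqrt{2\rho(G^2)}$. So $D_1\le kH_1^{-1/2}$ and $D_2\le\sqrt2\,kH_2^{-1/2}$.

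\paragraph{(b)} Under \eqref{adm1}, Cauchy--Schwarz gives $\phi(x)-\nu(\phi)\le\sqrt{v\,G(x)\nu(G)}\le\sqrt v\,\rho(G)$. So $D_1^2\le v$. The pair $\phi=-h^2(x,\cdot)$, $G=h(x,\cdot)$ satisfies \eqref{adm2} and shows that $D_2^2\ge2v$. The other two bounds follow from $D_2\le2D_1$.

\paragraph{(c)} On this interval $h(x,y)\asymp|x-y|$. The monotone coupling $(\theta,\theta')$ of the bags satisfies $|\theta-\theta'|\le K|F(\theta)|$. Together with \eqref{basic}, this gives both upper bounds.

For the lower bounds we use $|\mu(\phi)-\nu(\phi)|=|\int\phi'F|$. First take $\phi'=\pm F$. Then \eqref{adm2} holds with $G$ equal to a constant times the uncentered maximal function of $F$ on $\Theta$, which is continuous. The Hardy--Littlewood inequality gives $\rho(G^2)\lesssim\|F\|_2^2$, so $D_2\gtrsim\|F\|_2$.

Next let $\epsilon=\|F\|_\infty$. The function $F$ is $K$-Lipschitz and vanishes at the endpoints. So there is an interval $I$ of length $\epsilon/K$ on which $F$ has constant sign and $|F|\ge\epsilon/2$. Take $\phi'=\pm\1_I/|I|$. If $\phi(x)\ne\phi(y)$, then both points lie within $|x-y|$ of $I$, and $|\phi(x)-\phi(y)|\le2|x-y|/(|I|+|x-y|)$. Thus \eqref{adm1} holds with $G(x)=C/(|I|+\operatorname{dist}(x,I))$. Since $\rho(G)\lesssim\log(2/\epsilon)$, we obtain $D_1\gtrsim\epsilon/\log(2/\epsilon)$. \qed

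\end{document}
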